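\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.25cm,right=2.25cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Aneu}{A_{\mathrm{neuron}}}
\newcommand{\Ach}{A_{\mathrm{chart}}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short cavity proof for place cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Battaglia-Treves network describes how hippocampal place cells can store many spatial maps at once. Centonze, Treves, Agliari and Barra used Guerra's interpolation to compute its free energy for McCulloch-Pitts neurons, assuming that the order parameters self-average. We give a short and elementary proof of their theorem: the formula is the contribution of one neuron plus $\alpha$ times the contribution of one chart, and each of the two is a Gaussian integral. The argument needs no interpolating system, no hidden neurons and no universality result. Replica symmetry is assumed only for the network itself, at the given values of the control parameters, and the self-consistency equations follow from the same computation.
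\end{abstract}

\section{Introduction}\label{sec:intro}

A place cell fires when the animal visits a particular region of its environment, and the same cells are reused, with rearranged fields, in different environments. Battaglia and Treves \cite{BT} modelled this by an attractor network whose couplings superpose many such arrangements, called \emph{charts}. For binary neurons, the main theorem of Centonze, Treves, Agliari and Barra \cite[Theorem 1]{CTAB} gives the free energy and the self-consistency equations under the assumption of replica symmetry. The phase diagram of the model rests on that theorem, and the method has since been extended to dense networks \cite{dense}.

The proof in \cite{CTAB} introduces a layer of Gaussian hidden neurons, replaces the non-retrieved charts by Gaussian ones, and interpolates to a one-body model by means of six auxiliary functions, which are found by solving a system of differential equations. Self-averaging is used all along the interpolation, and for the overlaps of the hidden neurons as well. The equations for the order parameters are then obtained by requiring the result to be extremal.

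Here we simply let the network grow, one neuron or one chart at a time. An integration by parts identifies the size of the crosstalk from the non-retrieved charts. The central limit theorem then gives the two increments of $\ln Z$, and their weighted sum is the desired formula, term by term.

The strategy is the cavity method \cite{MPV}, with increments summed as in the scheme of Aizenman, Sims and Starr \cite{ASS}. The closest earlier work is that of Pastur, Shcherbina and Tirozzi \cite{PST}, who derived the replica-symmetric equations of the Hopfield model from the self-averaging of the Edwards-Anderson parameter. Gaussian cavity fields, and relations between overlaps obtained by integration by parts, are standard in the rigorous theory of that model \cite{BG,Tal}. Testing such relations against functions of the overlaps is an idea familiar from Ghirlanda and Guerra \cite{GG}. Our contribution is to arrange these ideas into a brief and complete proof for place cells, which requires no rate of concentration. For the Hopfield model, a conditional proof by a different interpolation is given in \cite{ABBFP}. Very recently its limiting free energy has been shown to exist \cite{BD} and has been identified \cite{ABCHIM} without any concentration hypothesis. We use none of these results.

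Sec.~\ref{sec:model} defines the model and states the theorem. Sec.~\ref{sec:cavity} contains the proof: we treat the crosstalk in Sec.~\ref{sec:noise}, compute the two increments in Sec.~\ref{sec:increments} and add them up in Sec.~\ref{sec:sum}. Sec.~\ref{sec:conclusions} concludes.

\section{The model: from the cost function to the free energy}\label{sec:model}

\subsection{Cost function, order parameters and replica symmetry}

Fix the dimension $d\ge1$, the inverse temperature $\beta>0$ and the inhibition strength $\lambda$. The place field of neuron $i\le N$ in chart $\mu\le K$ is centered at $\eta_i^\mu$. These vectors are independent and uniform on the unit sphere $S^{d-1}\subset\mathbb R^d$.

\begin{definition}(Order parameters)
For configurations $s,s^a,s^b\in\{0,1\}^N$, let
\[
x_\mu=\frac1N\sum_{i=1}^N\eta_i^\mu s_i,\qquad m=\frac1N\sum_{i=1}^N s_i,\qquad q_{ab}=\frac1N\sum_{i=1}^N s_i^as_i^b .
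\]
A superscript $a$ on an observable means that it is evaluated at $s^a$.
\end{definition}

\begin{definition}(Cost function and averages)
Given $\kappa\in\mathbb R^d$, set $\kappa_N=N^{-1/4}\kappa$ and
\begin{equation}\label{eq:H}
-H_{N,K}(s)=\frac N2\sum_{\mu=1}^K|x_\mu|^2+\frac N2(1-\lambda)m^2+N\kappa_N\cdot x_1,\qquad Z_{N,K}=\sum_{s}e^{-\beta H_{N,K}(s)} .
\end{equation}
We write $\omega$ for the Boltzmann average over independent replicas $s^1,s^2,\dots$, and $\avg{\cdot}=\E\,\omega(\cdot)$, where $\E$ averages over the charts.
\end{definition}

The choice $\kappa=0$ is the model of \cite{CTAB}.\footnote{It is the right-hand side of eq.~(6) there, with the terms $i=j$ included, which is the form used in the calculations of that paper.} We allow a vanishing stimulus because at $\kappa=0$ the law of $x_1$ is rotation invariant, so that $x_1$ cannot concentrate at a nonzero vector. The stimulus changes $N^{-1}\ln Z_{N,K}$ by at most $\beta|\kappa_N|\to0$.

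\begin{definition}(Load)
In the high-storage regime, $K=K_N$ is a nondecreasing sequence with bounded increments and $K_N/N\to\alpha>0$, for instance $K_N=\lceil\alpha N\rceil$. In the low-storage regime $\alpha=0$ we keep $K$ fixed (in \cite[Sec.~3.1]{CTAB}, $K=1$).
\end{definition}

\begin{definition}\label{def:RS}(Replica symmetry)
A sequence of networks is replica symmetric (RS) if there are constants $\bar x$, $\bar m=\bar q_1$ and $\bar q_2$ such that, in probability under $\avg{\cdot}$,
\[
x_1\to\bar x,\qquad \max_{\mu\ge2}|x_\mu|\to0,\qquad m=q_{11}\to\bar q_1,\qquad q_{12}\to\bar q_2 .
\]
\end{definition}

\begin{remark}
This is the assumption of \cite{CTAB}: the order parameters self-average (Definition 6 there), and no chart other than the first is retrieved (Sec.~3.2 there). The latter condition has to refer to all the charts at once. Indeed, for $\alpha>0$ and any fixed $\mu\ge2$, symmetry and the bound \eqref{eq:R} below give $x_\mu\to0$ in every phase.
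\end{remark}

\subsection{Free energy and self-consistency equations}

\begin{theorem}\label{thm:main}
Assume replica symmetry and set $C=\frac\beta d(\bar q_1-\bar q_2)$. If $\alpha>0$, then $C<1$. If $\alpha=0$, all the terms below that contain $\alpha$ are read as zero. Let $\eta$ be uniform on $S^{d-1}$, let $z$ be an independent standard Gaussian variable, and put
\[
h=(1-\lambda)\bar m+\bar x\cdot\eta+\frac{\frac\alpha2+\sqrt{\frac{\alpha\bar q_2}{d}}\,z}{1-C}.
\]
Then $N^{-1}\E\ln Z_{N,K}$ converges to
\begin{equation}\label{eq:ARS}
\begin{split}
A^{RS}={}&-\frac\beta2(1-\lambda)\bar m^2-\frac\beta2|\bar x|^2-\frac{\alpha\beta}2\,\frac{\bar q_1-\frac\beta d(\bar q_1-\bar q_2)^2}{(1-C)^2}+\E\ln\big(1+e^{\beta h}\big)\\
&+\alpha\Big[-\frac d2\ln(1-C)+\frac\beta2\,\frac{\bar q_2}{1-C}\Big].
\end{split}
\end{equation}
The order parameters satisfy $\nabla_{\bar x,\bar m,\bar q_1,\bar q_2}A^{RS}=0$ and, with $\sigma(t)=1/(1+e^{-t})$,
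\begin{equation}\label{eq:self}
\bar x=\E[\eta\,\sigma(\beta h)],\qquad \bar q_1=\bar m=\E\,\sigma(\beta h),\qquad \bar q_2=\E\,\sigma^2(\beta h).
\end{equation}
\end{theorem}

We call the first line of \eqref{eq:ARS} $\Aneu$ and the square bracket $\Ach$, so that $A^{RS}=\Aneu+\alpha\Ach$.

\section{Cavity techniques for place cells}\label{sec:cavity}

Below, $c$ denotes constants independent of $N$, and $\delta=\bar q_1-\bar q_2\ge0$. The crosstalk is measured by
\[
r_{ab}=\sum_{\mu\ge2}x_\mu^a\cdot x_\mu^b,\qquad |r_{ab}|\le R:=\max_s\sum_{\mu\ge2}|x_\mu|^2 .
\]
We need one a priori bound. Since $\E e^{v\cdot\eta}\le\cosh|v|\le e^{|v|^2/2}$, for fixed $s$ we have $\E e^{\sqrt N v\cdot x_\mu}\le e^{|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I_d/2)$ gives $\E e^{N|x_\mu|^2/4}\le2^{d/2}$. Multiplying over $\mu$ and summing over $s$, we get $\E e^{NR/4}\le2^{N+Kd/2}$. By Jensen's inequality,
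\begin{equation}\label{eq:R}
\sup_N\E e^{tR}<\infty\qquad\text{for every }t>0 .
\end{equation}

\subsection{Crosstalk from the non-retrieved charts}\label{sec:noise}

\begin{proposition}\label{prop:noise}(Crosstalk)
For an RS sequence, $C<1$ if $\alpha>0$, and in probability
\[
r_{12}\to\bar r_2:=\frac{\alpha\bar q_2}{(1-C)^2},\qquad r_{11}\to\bar r_1:=\bar r_2+\frac{\alpha\delta}{1-C}=\alpha\,\frac{\bar q_1-C\delta}{(1-C)^2}.
\]
\end{proposition}

\begin{proof}
For fixed $K$, Definition \ref{def:RS} gives $r_{ab}\to0$, so let $\alpha>0$. Let $f=\tanh L$, where $L$ is a fixed affine function of $(r_{11},r_{12})$. We claim that, for $a=1,2$,
\begin{equation}\label{eq:ibp}
\avg{f\,r_{1a}}=\Big\langle f\Big[\alpha q_{a1}+\frac\beta d\big(q_{a1}r_{11}+q_{a2}r_{12}-2q_{a3}r_{13}\big)\Big]\Big\rangle+o(1).
\end{equation}

Granting this, we may replace each $q_{ab}$ by its limit, thanks to \eqref{eq:R}. Subtracting the case $a=2$ from the case $a=1$ gives
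\[
\avg{fL_1}\to0,\qquad L_1=(1-C)(r_{11}-r_{12})-\alpha\delta .
\]
The choice $f=\tanh L_1$ shows that $L_1\to0$ in probability, hence in mean by \eqref{eq:R}. Now $\avg{r_{11}-r_{12}}=\frac12\sum_{\mu\ge2}\avg{|x_\mu^1-x_\mu^2|^2}\ge0$, so $C\ge1$ would force $\avg{L_1}\le-\alpha\delta<0$. Thus $C<1$ and $r_{11}-r_{12}\to\alpha\delta/(1-C)$. The combination $r_{11}+r_{12}-2r_{13}=2(r_{11}-r_{13})-(r_{11}-r_{12})$ has the same limit, and the case $a=2$ becomes
\[
\avg{fL_2}\to0,\qquad L_2=(1-C)r_{12}-\frac{\alpha\bar q_2}{1-C}.
\]
The choice $f=\tanh L_2$ gives the proposition.

It remains to prove \eqref{eq:ibp}. For a smooth $F:\mathbb R^d\to\mathbb R^d$, expand $F$ and $\dv F$ at the origin. Since $\E\eta=0$ and $\E\eta\eta^{\mathsf T}=I_d/d$,
\begin{equation}\label{eq:taylor}
\Big|\E[\eta\cdot F(\eta)]-\frac1d\,\E\dv F(\eta)\Big|\le c\sup_{|v|\le1}\|D^2F(v)\| .
\end{equation}
We have $\avg{fr_{1a}}=N^{-1}\sum_{i}\sum_{\mu\ge2}\E[\eta_i^\mu\cdot F_{i\mu}]$ with $F_{i\mu}=\omega(fs_i^ax_\mu^1)$, and we apply \eqref{eq:taylor} to $F_{i\mu}$ as a function of $\eta_i^\mu$. In this variable, $-\beta H_{N,K}$ has gradient $\beta s_ix_\mu$ and $x_\mu$ has Jacobian $s_iI_d/N$. Therefore
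\begin{equation}\label{eq:div}
\dv F_{i\mu}=\omega\Big(fs_i^a\Big[\frac dN s_i^1+\beta x_\mu^1\cdot\big(s_i^1x_\mu^1+s_i^2x_\mu^2-2s_i^3x_\mu^3\big)\Big]\Big)+\omega\big(s_i^ax_\mu^1\cdot\nabla f\big).
\end{equation}
Averaged, summed over $i$ and $\mu$ and divided by $Nd$, the first term gives the right-hand side of \eqref{eq:ibp}.

To bound the errors, put $\rho_\mu=|x_\mu|+N^{-1/2}$. Note that $|\nabla f|\le c(|x_\mu^1|+|x_\mu^2|)/N$ and $\|D^2f\|\le c/N^2$. Hence each term of $D^2F_{i\mu}$, like the last term of \eqref{eq:div}, is at most a constant times the Boltzmann average of either three factors $|x_\mu^l|$, or one such factor and $1/N$. By H\"older's inequality, all these terms are at most $c\,\omega(\rho_\mu^3)$. Moving $\eta_i^\mu$ within the unit ball changes $H_{N,K}$ by at most $2$ and $x_\mu$ by at most $2/N$, so it changes $\omega(\rho_\mu^3)$ by a bounded factor. This takes care of the supremum in \eqref{eq:taylor}. The total error is thus at most
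\[
c\sum_{\mu\ge2}\avg{\rho_\mu^3}\le c\,\big\langle R\max_{\mu\ge2}|x_\mu|\big\rangle+cKN^{-3/2},
\]
which tends to zero by \eqref{eq:R}, Definition \ref{def:RS} and $|x_\mu|\le1$.
\end{proof}

\subsection{Free energy of one chart and of one neuron}\label{sec:increments}

Both increments involve a linear form in vectors $\eta_j$ that are independent of the replicas. Such a form is nearly Gaussian: comparing the factors one by one by Taylor's formula gives
\begin{equation}\label{eq:clt}
\Big|\E\, e^{\mathrm i\sum_jv_j\cdot\eta_j}-e^{-\sum_j|v_j|^2/(2d)}\Big|\le\sum_j|v_j|^4\qquad(v_j\in\mathbb R^d).
\end{equation}
The following standard observation turns this into a statement on Boltzmann averages. Let $X$ be an observable with values in $\mathbb R^k$, which may depend on the charts, and let $X_\infty=\Phi(\xi,y)$ with $\xi,y$ independent random vectors. We write $X\Rightarrow X_\infty$ if, for every $n$, the vector $(X^a)_{a\le n}$ converges in law under $\avg{\cdot}$ to $(\Phi(\xi,y_a))_{a\le n}$, where the $y_a$ are independent copies of $y$.

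\begin{lemma}\label{lem:avg}
Suppose $X\Rightarrow X_\infty$. Let $g$ be continuous, with $\E_y|g(X_\infty)|<\infty$ almost surely and
\begin{equation}\label{eq:tail}
\lim_{M\to\infty}\limsup_{N\to\infty}\mathbb P\big(\omega(|g(X)|\mathbf 1_{|X|>M})>\varepsilon\big)=0\qquad\text{for all }\varepsilon>0.
\end{equation}
Then $\omega(g(X))\to\E_y\,g(X_\infty)$ in law, jointly for any finite family of such functions.
\end{lemma}

\begin{proof}
For bounded continuous $g_1,\dots,g_n$,
\[
\E\prod_a\omega(g_a(X))=\Big\langle\prod_ag_a(X^a)\Big\rangle\to\E\prod_a\E_y\,g_a(X_\infty).
\]
For bounded variables, convergence of all joint moments implies convergence in law. In general, multiply $g$ by a continuous, compactly supported cutoff with values in $[0,1]$ that equals $1$ on $\{|X|\le M\}$. Then let $M\to\infty$, using \eqref{eq:tail} on the left and dominated convergence on the right.
\end{proof}

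\begin{proposition}\label{prop:chart}(One chart)
If the networks of sizes $(N,K)$ are RS and $\alpha>0$, then those of sizes $(N,K-1)$ are RS with the same limits, and $\E\ln(Z_{N,K}/Z_{N,K-1})\to\Ach$.
\end{proposition}

\begin{proof}
Let $Y=\sqrt Nx_K$, and let $\omega_-$ be the Boltzmann average without chart $K$. The increment $\Delta=\ln(Z_{N,K}/Z_{N,K-1})$ satisfies $e^\Delta=\omega_-(e^{\beta|Y|^2/2})=1/\omega(e^{-\beta|Y|^2/2})$. By Jensen's inequality and the symmetry among the charts $\mu\ge2$,
\begin{equation}\label{eq:Delta}
0\le\Delta\le\frac\beta2\,\omega(|Y|^2),\qquad \avg{|Y|^2}=\frac N{K-1}\avg{r_{11}}\le c .
\end{equation}
So $\Delta$ is tight. Since $\omega_-\le e^\Delta\omega$ as measures on $\{0,1\}^N$, replica symmetry passes from $\omega$ to $\omega_-$.

Replicas drawn from $\omega_-$ are independent of chart $K$. Condition on them and apply \eqref{eq:clt} to $v_i=N^{-1/2}\sum_as_i^at_a$, with $t_a\in\mathbb R^d$. Here $\sum_i|v_i|^2=\sum_{a,b}q_{ab}\,t_a\cdot t_b$ and $\sum_i|v_i|^4\le c/N$. Hence, under $\omega_-$,
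\[
Y\Rightarrow Y_\infty=\sqrt{\bar q_2/d}\;\xi+\sqrt{\delta/d}\;y,\qquad \xi,y\sim\mathcal N(0,I_d).
\]
Moreover $\omega_-(e^{\beta|Y|^2/2}\mathbf 1_{|Y|>M})=e^\Delta\omega(\mathbf 1_{|Y|>M})$, so \eqref{eq:Delta} gives \eqref{eq:tail} for $g(Y)e^{\beta|Y|^2/2}$ whenever $g$ is bounded and continuous. Since $C<1$, Lemma \ref{lem:avg} yields, in law,
\[
e^\Delta\to W:=\E_y\,e^{\beta|Y_\infty|^2/2}=(1-C)^{-d/2}\exp\Big(\frac{\beta\bar q_2|\xi|^2}{2d(1-C)}\Big),\qquad
\omega(g(Y))\to\frac{\E_y\big[g(Y_\infty)e^{\beta|Y_\infty|^2/2}\big]}W .
\]

As $\E\ln W=\Ach$, we only have to check that $\Delta$ is uniformly integrable. After completing the square, the second limit shows that under $\avg{\cdot}$ the vector $Y$ converges in law to
\[
\frac{\sqrt{\bar q_2/d}}{1-C}\,\xi+\sqrt{\frac{\delta}{d(1-C)}}\;y .
\]
The second moment of this vector is $\bar r_1/\alpha$, which equals $\lim\avg{|Y|^2}$ by \eqref{eq:Delta} and Proposition \ref{prop:noise}. Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable \cite[Theorem 3.6]{Bil}. So $|Y|^2$ is uniformly integrable. The same then holds for its conditional expectation $\omega(|Y|^2)$, and for $\Delta$ by \eqref{eq:Delta}.
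\end{proof}

\begin{proposition}\label{prop:neuron}(One neuron)
If the networks of sizes $(N,K)$ are RS, then $\E\ln(Z_{N+1,K}/Z_{N,K})\to\Aneu$. Moreover, the means of $x_1$, $m$ and $q_{12}$ in the networks of sizes $(N+1,K)$ converge to the right-hand sides of \eqref{eq:self}.
\end{proposition}

\begin{proof}
Give the new neuron the label $0$. Expanding the squares in \eqref{eq:H}, we find $-H_{N+1,K}=-H_{N,K}-U+s_0V$, where
\begin{align*}
U&=\frac N{2(N+1)}\big(|x_1|^2+r_{11}+(1-\lambda)m^2\big)+N(\kappa_N-\kappa_{N+1})\cdot x_1,\\
V&=\frac N{N+1}\Big((1-\lambda)m+x_1\cdot\eta_0^1+\sum_{\mu\ge2}x_\mu\cdot\eta_0^\mu\Big)+\frac{K+1-\lambda}{2(N+1)}+\kappa_{N+1}\cdot\eta_0^1 .
\end{align*}
The order parameters and $\omega$ refer here to the $N$ old neurons, and both stimulus terms are $O(N^{-1/4})$. The ratio $T$ of the partition functions and the firing probability $P$ of the new neuron are
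\[
T=\frac{Z_{N+1,K}}{Z_{N,K}}=\omega(e^{-\beta U})+\omega(e^{\beta(V-U)}),\qquad P=\frac{\omega(e^{\beta(V-U)})}T .
\]

By Proposition \ref{prop:noise}, $U\to\bar U=\frac12\big(|\bar x|^2+\bar r_1+(1-\lambda)\bar m^2\big)$ in probability. Condition on the old charts and the replicas, and apply \eqref{eq:clt} to $v_\mu=\sum_at_ax_\mu^a$, with $\mu\ge2$ and $t_a\in\mathbb R$. Here $\sum_\mu|v_\mu|^2=\sum_{a,b}r_{ab}t_at_b$, and $\sum_\mu|v_\mu|^4\le cR\max_{a,\mu\ge2}|x_\mu^a|^2\to0$ in probability. Hence $(U,V,\eta_0^1)\Rightarrow(\bar U,V_\infty,\eta)$, with $\xi=(\eta,z)$, $y\sim\mathcal N(0,1)$ and
\[
V_\infty=(1-\lambda)\bar m+\bar x\cdot\eta+\frac\alpha2+\sqrt{\frac{\bar r_2}d}\;z+\sqrt{\frac{\bar r_1-\bar r_2}d}\;y .
\]
Since $\frac\alpha2+\frac\beta{2d}(\bar r_1-\bar r_2)=\frac\alpha{2(1-C)}$, we have $\E_y\,e^{\beta V_\infty}=e^{\beta h}$.

By \eqref{eq:R} and $\E e^{v\cdot\eta}\le e^{|v|^2/2}$, every exponential moment of $|U|$ and $|V|$ is bounded in $N$. So \eqref{eq:tail} holds for $e^{-\beta U}$ and $e^{\beta(V-U)}$ by the Cauchy-Schwarz inequality, and Lemma \ref{lem:avg} gives
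\[
(T,P,\eta_0^1)\to\big(e^{-\beta\bar U}(1+e^{\beta h}),\ \sigma(\beta h),\ \eta\big)\qquad\text{in law}.
\]
Both $\E T$ and $\E T^{-1}\le\avg{e^{\beta U}}$ are bounded, so $\ln T$ is uniformly integrable and $\E\ln T\to-\beta\bar U+\E\ln(1+e^{\beta h})=\Aneu$. Finally, by the symmetry among the $N+1$ neurons, the means of $x_1$, $m$ and $q_{12}$ in the larger network are $\E[\eta_0^1P]$, $\E P$ and $\E P^2$.
\end{proof}

\subsection{From the two increments to the free energy}\label{sec:sum}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Go from $(N,K_N)$ to $(N+1,K_{N+1})$ through $(N+1,K_N)$. The intermediate network is obtained from the last one by removing a bounded number of charts (none if $\alpha=0$). By Proposition \ref{prop:chart}, applied repeatedly, it is RS with the same limits. The second assertion of Proposition \ref{prop:neuron} therefore gives \eqref{eq:self}. The two propositions also give
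\[
\E\ln Z_{N+1,K_{N+1}}-\E\ln Z_{N,K_N}=\Aneu+(K_{N+1}-K_N)\Ach+o(1),
\]
the chart term being absent if $\alpha=0$. Summing over the sizes up to $N$ and dividing by $N$ proves \eqref{eq:ARS}.

To check stationarity, regard $\bar x,\bar m,\bar q_1,\bar q_2$ as independent variables, and let a prime denote any partial derivative. Put $u=\frac\alpha{2(1-C)}$ and $w=\bar r_2/d$. If $\alpha>0$, then $w>0$ because $\bar q_2>0$ by \eqref{eq:self}. If $\alpha=0$, then $u$ and $w$ vanish identically. From the definitions,
\[
h=(1-\lambda)\bar m+\bar x\cdot\eta+u+\sqrt w\,z,\qquad \bar r_1=2u\bar q_1+\beta w\delta,\qquad \alpha\Ach'=\beta u\,\bar q_1'+\frac{\beta^2}2w\,\delta' .
\]
Writing $\sigma=\sigma(\beta h)$ and integrating by parts in $z$, we obtain
\[
(A^{RS})'=\beta(1-\lambda)(\E\sigma-\bar m)\,\bar m'+\beta\big(\E[\eta\sigma]-\bar x\big)\cdot\bar x'+\beta(\E\sigma-\bar q_1)\,u'+\frac{\beta^2}2\big(\E[\sigma-\sigma^2]-\delta\big)\,w' .
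\]
Each term vanishes by \eqref{eq:self}.
\end{proof}

\begin{remark}
The bound \eqref{eq:Delta} does not use replica symmetry, and it shows that $o(N)$ charts change $\E\ln Z_{N,K}$ by $o(N)$ when $\alpha>0$. Hence, under the hypothesis of Theorem \ref{thm:main}, the limit \eqref{eq:ARS} also holds along every other sequence with $K/N\to\alpha>0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The two lines of the replica-symmetric free energy \eqref{eq:ARS} are the contributions of the neurons and of the charts, and the self-consistency equations say that a newly added neuron behaves like any other. Once the overlap of the neurons self-averages, so does the crosstalk, which is why no assumption on hidden variables is needed. The inequality $C<1$, which gives the formula a meaning, and the stationarity of $A^{RS}$ are consequences too. As in \cite{CTAB}, replica symmetry itself is the hypothesis of the theorem, and we have not addressed the question of where it holds in the $(\alpha,\beta,\lambda)$ space.

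\end{document}
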